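# Limits of Basis Function Learning on Continuous State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathi and Lee (2026) build the basis of an approximate linear program by repeatedly adding the Bellman backup of its solution. They prove convergence to the optimal value function on finite state spaces, for every positive state-relevance distribution $\nu$, and leave the continuous case open. We show that their theorem does not extend, and we identify the condition that must replace finiteness. First, we give an explicit model on an interval, with costs and transition probabilities affine in the state, on which the method converges to the wrong function and keeps 40% of its initial error forever. Second, on any compact metric space without isolated points, the method converges for all models whose transition laws are bounded by a multiple of $\nu+\mu$ if and only if $\mu$ has a bounded density with respect to $\nu$. Failure requires only two actions and occurs at every discount factor. Third, even with bounded densities, the maximum-norm error can diverge, so the method may never stop. These results also hold when the number of basis functions is capped at three or more.

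## 1. Introduction

Approximate linear programming (ALP) represents the value function of a Markov decision process (MDP) as a weighted sum of basis functions (BFs) and selects the weights with a linear program (de Farias and Van Roy 2003). Its accuracy depends on the BFs and on the state-relevance distribution $\nu$ in the objective (see Li et al. 2026 on the latter).

Fathi and Lee (2026) propose to learn the BFs. Their Bellman operator basis function (BOBF) method solves the ALP, adds the Bellman backup of the solution to the basis, and repeats. The shrunken version (SBOBF) keeps only the latest $n_{\max}$ BFs. Their Theorem 2 states that (a) the $\nu$-weighted Bellman error tends to zero, and (b) on a finite state space the method stops with an $\epsilon$-optimal estimate for any positive $\nu$. They note that (a) also holds on compact spaces. They leave (b) open there and suggest Lipschitz continuity of the model, together with uniform regularity of the iterates, as a route to it.

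Earlier work makes such an extension plausible. Greedy BF generation for ALP goes back at least to Patrascu et al. (2002). On continuous spaces, guarantees are known for generated ridge functions in deterministic problems (Klabjan and Adelman 2007), for prescribed bases (Mohajerin Esfahani et al. 2018), and for random bases (Pakiman et al. 2025). In policy evaluation, Bellman error BFs (Parr et al. 2007) are closely tied to Krylov subspaces (Petrik 2007). Xia and Wainwright (2022) prove their convergence for reversible chains on general state spaces.

The closest negative results concern other obstacles. Goyal and Grand-Clément (2023) show that first-order methods cannot beat the transient rate of value iteration, which limits speed but not convergence. Chen and Jiang (2019) show that restrictions on the dynamics, such as bounded density ratios, are needed for sample-efficient learning from batch data. Here the model is known, every constraint is enforced, and every backup is exact.

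We show that BOBF can nevertheless converge to a suboptimal function, much as feasible-direction methods can jam (Wolfe 1972). No smoothness of the model prevents this. What prevents it is a bound on the transition densities with respect to $\nu$. Sufficiency follows from a standard argument, and our main result is necessity. We know of no earlier counterexample or necessary condition for this method. As in Bolte and Pauwels (2022), we prescribe the iterates first and then build a problem that produces them.

Section 2 fixes the notation. Section 3 develops the construction and gives the explicit example. Section 4 characterizes convergence and treats termination, and Section 5 concludes. All proofs are in Appendix A.

## 2. MDP Formulation

Throughout, $\mathcal S$ and $\mathcal A$ are compact metric spaces, the cost $c\ge0$ is continuous, and the kernel $p(\cdot\mid s,a)$ is weakly continuous. This is the continuous setting of Fathi and Lee (their condition (C1)). For a measure $\omega$ we write $\omega(f)=\int f\,d\omega$, and we put $(P_af)(s)=\int f\,dp(\cdot\mid s,a)$. For $\gamma\in(0,1)$, the Bellman operator
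$$(\mathcal Tv)(s)=\min_{a\in\mathcal A}\{c(s,a)+\gamma(P_av)(s)\}$$
is a monotone $\gamma$-contraction of $C(\mathcal S)$ with fixed point $V^*$. The discounted cost of a policy $\pi$ is $\mathcal V^\pi$. A policy is *greedy* for $v$ if it attains the minimum above at every state.

### 2.1. Linear Program Framework

Let $\nu$ be a probability measure with full support, and let $\|f\|_{1,\nu}=\nu(|f|)$. For a finite list $\Phi$ of continuous BFs, the approximate linear program is
$$\text{ALP}(\Phi):\qquad \max\ \nu(V)\quad\text{s.t.}\quad V\in\operatorname{span}\Phi,\quad V\le\mathcal TV .$$
If $V\le\mathcal TV$, then $V\le\mathcal TV\le\mathcal T^2V\le V^*$. The program therefore minimizes $\|V^*-V\|_{1,\nu}$ over a nonempty closed set of finite dimension, and an optimum exists.

### 2.2. BF Learning Methods

BOBF starts from $\Phi_0=[\mathbf 1]$, takes an optimal solution $\tilde V_k$ of ALP$(\Phi_k)$, and sets $\Phi_{k+1}=[\Phi_k,\mathcal T\tilde V_k]$. SBOBF then discards all but the last $n_{\max}$ BFs. Both stop once $\|\mathcal T\tilde V_k-\tilde V_k\|_\infty\le(1-\gamma)\epsilon$. We study the infinite sequence obtained by ignoring this test. Since $\mathcal T\tilde V_k$ is feasible for the next program,
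$$\nu(\tilde V_{k+1})\ge\nu(\mathcal T\tilde V_k).\tag{1}$$

Below, *both methods* means BOBF and SBOBF with any $n_{\max}\ge3$. The main experiments of Fathi and Lee use $n_{\max}=5$.

## 3. A Lower Bound for the Approximation Error

### 3.1. Prescribing the Iterates

It is convenient to work with the error $E=V^*-V$. We specify a model by its kernel and a continuous *gap* $\Delta(s,a)\ge0$ with $\min_a\Delta(s,a)=0$ for every $s$. Define
$$\mathcal UE=\max_{a}\{\gamma P_aE-\Delta(\cdot,a)\}.$$
This operator is a monotone contraction with fixed point $0$, so $E\ge\mathcal UE$ implies $E\ge0$. We write $\operatorname{aff}$ for the affine hull.

**Lemma 1 (Prescribed iterates).** *Suppose that $D_k,E_k\in C(\mathcal S)$ satisfy the following for all $k\ge0$.*

*(i) $E_k\ge\mathcal UE_k=D_{k+1}$.*

*(ii) $E_k\in\operatorname{aff}\{D_j:\max(k-2,0)\le j\le k\}$.*

*(iii) $E_k$ is the unique minimizer of $\nu(E)$ over all $E\in\operatorname{aff}\{D_0,\dots,D_k\}+\mathbb R\mathbf 1$ with $E\ge\mathcal UE$.*

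*Set*
$$V^*=\mathbf 1+D_0,\qquad c(s,a)=\Delta(s,a)+V^*(s)-\gamma(P_aV^*)(s).\tag{2}$$
*Then $c\ge1-\gamma$, the optimal value function is $V^*$, and $\mathcal V^\pi(s)\ge V^*(s)+\Delta(s,\pi(s))$ for every policy $\pi$. Under both methods, the unique optimal estimate at iteration $k$ is $\tilde V_k=V^*-E_k$.*

Because the costs are positive, $V=0$ is strictly feasible. Our models thus also satisfy the Slater condition (C2) of Fathi and Lee. None of them relies on tie-breaking.

### 3.2. Ramps and Tents

Fix an interval $I=[\underline t,t_0]$, knots $t_0>t_1>\cdots>\underline t$, and numbers $q_j>0$. Define lines, ramps, and ramp heights by
$$\ell_j(x)=\frac{t_j-x}{q_j},\qquad R_j=\ell_j^+,\qquad b_j=R_j(\underline t).$$
For $j\ge1$ put
$$m_j=\frac{q_{j-1}-q_j}{t_{j-1}-t_j},\qquad \lambda_j=m_j-m_{j+1}.\tag{3}$$
We assume that $b_j$ is strictly decreasing and that every $\lambda_j$ is positive. Let $h_j$ be the piecewise linear tent with support $[t_{j+1},t_{j-1}]$ and peak $h_j(t_j)=1$. Define $F_0=R_0$, $F_1=R_1$, and
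$$F_k=\frac{b_{k+1}}{b_k}R_k+H_kh_{k-1},\qquad H_k=\frac{1-b_{k+1}/b_k}{\lambda_{k-1}},\qquad k\ge2.\tag{4}$$
The normalized ramps $R_j/b_j$ decrease with $j$. Hence $R_k\ge R_{k+1}$ and $F_k\ge R_{k+1}$.

The ramps will be the errors of the learned BFs, and the $F_k$ will be the errors of the ALP solutions. The next lemma is the dual certificate for this.

**Lemma 2 (Optimality of the newest tent).** *For $k\ge2$ we have $F_k\in\operatorname{aff}\{R_{k-2},R_{k-1},R_k\}$. Moreover, let $\omega$ be a finite measure on $I$ with*
$$\omega(R_{j+2})\le\frac{\omega(h_j)}{\lambda_j}<\omega(R_{j+1})\qquad\text{for all }j\ge1.\tag{5}$$
*Let $k\ge1$ and $\delta\ge0$, and let $e\in\operatorname{aff}\{R_0,\dots,R_k\}$ satisfy $e(t_j)\ge-\delta$ for $1\le j\le k$. If $k\ge2$, suppose also that for some $\beta\ge0$,*
$$e(\underline t)-b_{k+1}\ge\beta\,\big(e(t_{k-1})-H_k\big)-\delta.\tag{6}$$
*Then*
$$\omega(e)\ge\omega(F_k)-\Gamma_k\delta,\qquad \Gamma_k:=\omega(I)+\omega(R_k)\,(1/b_k-m_k).$$
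*When $\delta=0$, the inequality is strict unless $e=F_k$.*

### 3.3. An Example with Affine Data

Let $\gamma\in[0.9,1)$ and $\mathcal S=I=[-10,\tfrac23]$, and let $\nu$ be uniform. Take $t_0=\tfrac23$, $t_j=2^{-j}$ for $j\ge1$, and $q_j=q(t_j)$, where
$$q(t)=100-80t+t^2-\tfrac1{10}t^3 .$$
Define
$$\rho(s)=\frac{\ell_1(s)-\ell_2(s)}{b_0-b_1},\qquad H(a)=\frac{150-\frac52a+\frac5{24}a^2+\frac1{80}a^3}{(1-0.7a)(10+a)\,q(a/2)} .$$
The action set consists of three isolated actions and an interval.

| Action | Next state | Gap $\Delta(s,a)$ |
|---|---|---|
| right | $t_0$ | $0$ |
| left | $-10$ with probability $\rho(s)/\gamma$, otherwise $t_0$ | $b_1\rho(s)-\ell_2(s)$ |
| half | $1/2$ | $\gamma H_2-\ell_3(s)$ |
| $a\in[0,\frac18]$ | $2a$ | $\gamma H(a)-\dfrac{a/2-s}{q(a/2)}$ |

The costs are given by (2) with $V^*=\mathbf 1+\ell_0$.

**Theorem 1 (Convergence to the wrong function).** *On this model, both methods produce $\tilde V_k=V^*-F_k$. Consequently, the following hold.*

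*a) $\tilde V_k(s)\to V^*(s)-(-s)^+/100$ for every $s$, and $\|V^*-\tilde V_k\|_{1,\nu}\ge0.4\,\|V^*-\tilde V_0\|_{1,\nu}$ for every $k$.*

*b) $\|\mathcal T\tilde V_k-\tilde V_k\|_\infty\ge0.04$ for every $k$, so neither method stops if $\epsilon<0.04/(1-\gamma)$.*

*c) Every policy $\pi$ that is greedy for some $\tilde V_k$ has $\mathcal V^\pi\ge V^*+0.01$ on $[-10,0]$.*

The costs, the transition probabilities, and $V^*$ are affine in the state, and the costs are real-analytic in the action. Every learned BF $V^*-R_{k+1}$ is concave with Lipschitz constant below $1/47$. Regularity is lost only in the linear program, whose weights grow without bound. Uniform regularity of the iterates, the second ingredient in the route suggested by Fathi and Lee, therefore cannot be derived from smoothness of the model.

The mechanism is as follows. The estimate $\tilde V_k$ has a narrow dip at $t_{k-1}$, and the new BF fills it. The next program prefers to open another dip, about half as wide, because this buys a slightly larger gain on the long interval to the left. An action leading into the current dip always looks too cheap, so the backups stay too low. The weighted Bellman error still tends to zero, because the dips have vanishing area.

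## 4. The Choice of State-Relevance Distribution

The example uses a continuum of actions and transitions to points of $\nu$-measure zero. We now show that neither is needed.

### 4.1. A Necessary and Sufficient Condition

Sufficiency is a concentrability argument in the manner of Munos (2007).

**Proposition 1 (Convergence under bounded densities).** *Suppose $p(\cdot\mid s,a)\le C\nu$ for all $(s,a)$. Then BOBF, and SBOBF with any $n_{\max}\ge1$, satisfy*
$$\|V^*-\tilde V_{k+1}\|_{1,\nu}\le\frac{\gamma C}{1-\gamma+\gamma C}\,\|V^*-\tilde V_k\|_{1,\nu},\qquad \|V^*-\mathcal T\tilde V_k\|_\infty\le\gamma C\,\|V^*-\tilde V_k\|_{1,\nu}.$$

To test whether this hypothesis can be weakened, we allow the transitions to use one further probability measure $\mu$. Let $\mathfrak M(\mu)$ be the class of MDPs on $\mathcal S$ with discount factor $\gamma$ such that $p(\cdot\mid s,a)\le C(\nu+\mu)$ for all $(s,a)$, where $C$ may depend on the model.

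**Theorem 2 (Bounded densities are necessary).** *Suppose $\mathcal S$ has no isolated points, and let $\gamma$, $\nu$, and $\mu$ be arbitrary. For either method, $\|V^*-\tilde V_k\|_{1,\nu}\to0$ on every model in $\mathfrak M(\mu)$ if and only if $\mu\le C\nu$ for some $C$.*

*If there is no such $C$, then for every $K>0$ the class contains a model with two actions, whose kernel is continuous in total variation, on which both methods satisfy*
$$\|V^*-\tilde V_k\|_{1,\nu}\ge\frac{\gamma^2}{50}\,\|V^*-\tilde V_0\|_{1,\nu}>0\qquad\text{for all }k.$$
*On this model, every policy $\pi$ that is greedy for some $\tilde V_k$ with $k\ge2$ satisfies $\|\mathcal V^\pi-V^*\|_{1,\nu}\ge K\,\|V^*-\tilde V_0\|_{1,\nu}$.*

Absolute continuity is therefore not enough. For uniform $\nu$ on $[0,1]$, the measure $\mu(ds)=\log(1/s)\,ds$ already permits failure, although its density lies in $L^r$ for every finite $r$. Moreover, every $\nu$ fails on some model, since $\mu$ can be a point mass at a state that is not an atom of $\nu$. Such atoms are common in applications, for example the empty state of a lost-sales inventory system.

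**Corollary 1 (Lipschitz models with one atom).** *Let $\nu$ be uniform on $[0,1]^d$ with $d\ge2$, and let $\mu$ be the point mass at the center. The model in Theorem 2 can be chosen with costs that are Lipschitz in the state and a kernel that is Lipschitz in total variation.*

### 4.2. Termination

Proposition 1 controls the weighted error, whereas the stopping rule uses the maximum norm. Bounded densities do not bridge this difference.

**Theorem 3 (Non-termination under bounded densities).** *Suppose $\mathcal S$ has no isolated points, and let $\gamma$ and $\nu$ be arbitrary. There is a two-action model, whose kernel is continuous in total variation and satisfies $p(\cdot\mid s,a)\le C\nu$, on which both methods satisfy*
$$\|V^*-\tilde V_k\|_\infty\ge\|\mathcal T\tilde V_k-\tilde V_k\|_\infty\ge2^k\qquad\text{for all }k\ge2 .$$
*Neither method stops if $\epsilon<\gamma/5$.*

In this regime one should return $\mathcal T\tilde V_k$, which converges uniformly by Proposition 1. Inequality (8) in Appendix A gives a stopping rule for it.

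### 4.3. Discussions

The next result shows that two actions are necessary in Theorem 2, and it records a repair. Case (i) is the familiar Krylov argument. Cases (ii) and (iii) use the monotonicity argument of Shlakhter et al. (2010).

**Proposition 2 (Cases with the rate of value iteration).** *The bound $\|V^*-\tilde V_k\|_{1,\nu}\le\gamma^k\|V^*-\tilde V_0\|_\infty$ holds (i) for BOBF when there is one action, (ii) for SBOBF with $n_{\max}=1$, and (iii) for any version in which the constraint $V\ge\mathcal T\tilde V_k$ is added to ALP$(\Phi_{k+1})$.*

Thus keeping one BF always works, while keeping all of them can fail. The constraint in (iii) is a stronger form of the guiding constraints of Pakiman et al. (2025). Case (i) depends on starting from the constant function alone.

**Corollary 2 (A larger initial basis can prevent convergence).** *In the setting of Theorem 2, suppose that $\mu\le C\nu$ holds for no $C$. Then $\mathfrak M(\mu)$ contains a one-action model on which BOBF converges from $\Phi_0=[\mathbf 1]$, but not from $\Phi_0=[\mathbf 1,\phi_1,\phi_2]$ for certain continuous $\phi_1,\phi_2$.*

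The sampled variants of Fathi and Lee do not provide a remedy. Their hybrid operator changes a function only on a finite set of curated states. Starting from $[\mathbf 1]$, every BF and every iterate is therefore constant outside that set.

## 5. Conclusion

The convergence theorem for BOBF does not extend from finite to continuous state spaces, even for affine data on an interval. Among classes defined by a dominating measure, bounded density with respect to $\nu$ is exactly what guarantees convergence in the weighted norm. Even that condition does not guarantee termination. The finite-state theorem of Fathi and Lee is unaffected.

Our models are constructed, and we do not claim that the exact method fails on a particular application. Two questions remain open. One is the behavior of SBOBF with $n_{\max}=2$. The other is whether a single model can defeat every $\nu$, since our models are chosen after $\nu$ is fixed.

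## References

Bolte J, Pauwels E (2022) Curiosities and counterexamples in smooth convex optimization. *Math. Programming* 195.

Chen J, Jiang N (2019) Information-theoretic considerations in batch reinforcement learning. *ICML*.

de Farias DP, Van Roy B (2003) The linear programming approach to approximate dynamic programming. *Oper. Res.* 51(6).

Fathi M, Lee C-G (2026) Approximate dynamic programming with basis function learning. arXiv:2611.24737.

Goyal V, Grand-Clément J (2023) A first-order approach to accelerated value iteration. *Oper. Res.* 71(2).

Klabjan D, Adelman D (2007) An infinite-dimensional linear programming algorithm for deterministic semi-Markov decision processes on Borel spaces. *Math. Oper. Res.* 32(3).

Li S, Cire AA, Diamant A, Sarhangian V (2026) Dual-based weight selection for approximate linear programming. arXiv:2608.24629.

Mohajerin Esfahani P, Sutter T, Kuhn D, Lygeros J (2018) From infinite to finite programs: Explicit error bounds with applications to approximate dynamic programming. *SIAM J. Optim.* 28(3).

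Munos R (2007) Performance bounds in $L_p$-norm for approximate value iteration. *SIAM J. Control Optim.* 46(2).

Pakiman P, Nadarajah S, Soheili N, Lin Q (2025) Self-guided approximate linear programs: Randomized multi-shot approximation of discounted cost Markov decision processes. *Management Sci.*

Parr R, Painter-Wakefield C, Li L, Littman M (2007) Analyzing feature generation for value-function approximation. *ICML*.

Patrascu R, Poupart P, Schuurmans D, Boutilier C, Guestrin C (2002) Greedy linear value-approximation for factored Markov decision processes. *AAAI*.

Petrik M (2007) An analysis of Laplacian methods for value function approximation in MDPs. *IJCAI*.

Shlakhter O, Lee C-G, Khmelev D, Jaber N (2010) Acceleration operators in the value iteration algorithms for Markov decision processes. *Oper. Res.* 58(1).

Wolfe P (1972) On the convergence of gradient methods under constraint. *IBM J. Res. Development* 16(4).

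Xia E, Wainwright MJ (2022) Krylov–Bellman boosting: Super-linear policy evaluation in general state spaces. arXiv:2210.11377.

## Appendix A

**Proof of Lemma 1.** By (2), $\mathcal T(V^*-E)=V^*-\mathcal UE$ for every $E$. Hence $\mathcal TV^*=V^*$, and $V^*-E$ satisfies the ALP constraints exactly when $E\ge\mathcal UE$. Since $E_0=D_0$ by (ii), condition (i) gives $c\ge1-\gamma+D_0-\mathcal UD_0\ge1-\gamma$. The policy bound follows from $\mathcal V^\pi(s)\ge c(s,\pi(s))+\gamma(P_{\pi(s)}V^*)(s)$.

Suppose $\tilde V_j=V^*-E_j$ for $j<k$. By (i), the BOBF basis is $[\mathbf 1,V^*-D_1,\dots,V^*-D_k]$. Since $V^*=\mathbf 1+D_0$, the errors of the functions in its span form the set $\operatorname{aff}\{D_0,\dots,D_k\}+\mathbb R\mathbf 1$. By (iii), $\tilde V_k=V^*-E_k$.

SBOBF has the same basis for $k\le2$. For $k\ge3$ it optimizes over a subspace of the BOBF span, and by (ii) this subspace contains $V^*-E_k$. It therefore has the same unique optimum. $\square$

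**Proof of Lemma 2.**

*Step 1 (the sum of the coefficients).* The ramps are linearly independent. Let $\Lambda$ be the linear functional on their span with $\Lambda(R_j)=1$ for all $j$. The function
$$G_j=\frac{q_{j-1}R_{j-1}-q_jR_j}{t_{j-1}-t_j}$$
equals $1$ to the left of $t_j$ and $0$ to the right of $t_{j-1}$, and $\Lambda(G_j)=m_j$. Since $h_j=G_j-G_{j+1}$, we have $\Lambda(h_j)=\lambda_j$. By (4), $\Lambda(F_k)=1$, which proves the first claim.

*Step 2 (a nodal basis).* Put $\underline h=R_k/b_k$ and $\bar h=G_k-\underline h$. The functions $h_1,\dots,h_{k-1},\bar h,\underline h$ form the interpolation basis of $\operatorname{span}\{R_0,\dots,R_k\}$ for the nodes $t_1,\dots,t_{k-1},t_k,\underline t$. They are non-negative, and their sum is $G_1\le1$. We have $\Lambda(\bar h)=m_k-1/b_k$. This number is negative, because applying $\Lambda$ to $R_{k-1}=R_{k-1}(t_k)\bar h+b_{k-1}\underline h$ gives
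$$R_{k-1}(t_k)\,\Lambda(\bar h)=1-b_{k-1}/b_k<0 .$$

*Step 3 (the multipliers).* Let $k\ge2$. Put $f=h_{k-1}+\beta\underline h$ and $\zeta=\omega(f)/\Lambda(f)$. Then $\zeta$ is a weighted mean of $\omega(h_{k-1})/\lambda_{k-1}$ and $\omega(R_k)$, with positive weight on the former. By (5), $0<\zeta<\omega(R_k)$. Comparing nodal values gives
$$e-F_k=\big(e(t_{k-1})-H_k\big)f+y\,\underline h+e(t_k)\,\bar h+\sum_{j=1}^{k-2}e(t_j)\,h_j,\tag{7}$$
where $y\ge-\delta$ by (6).

Apply $u=\omega-\zeta\Lambda$ to (7). The left side becomes $\omega(e)-\omega(F_k)$, and $u(f)=0$. The remaining multipliers are positive:

- $u(\underline h)=(\omega(R_k)-\zeta)/b_k>0$.
- $u(\bar h)=\omega(\bar h)+\zeta(1/b_k-m_k)>0$.
- $u(h_j)>0$ for $j\le k-2$, since $\omega(h_j)/\lambda_j\ge\omega(R_{j+2})\ge\omega(R_k)>\zeta$.

Since $u(\underline h)\le\omega(\underline h)$ and $u(h_j)\le\omega(h_j)$, these multipliers sum to at most $\Gamma_k$. This proves the inequality. If $\delta=0$ and equality holds, then $e-F_k$ is a multiple of $f$. It must vanish, because $\Lambda(e-F_k)=0<\Lambda(f)$.

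For $k=1$, take $f=\underline h$ and $\zeta=\omega(R_1)$. Then $e-F_1$ is a multiple of $f$ plus $e(t_1)\bar h$, and the same argument applies. $\square$

**Proof of Theorem 1.** We apply Lemma 1 with $D_k=R_k$ and $E_k=F_k$. Condition (ii) follows from Lemma 2.

*Step 1 (constants).* On $[0,\frac23]$ we have $q>0$ and $-80\le q'<0$. Hence $b_j=(10+t_j)/q(t_j)$ is strictly decreasing and $m_j\ge-80$. The second divided difference of $q$ gives
$$\lambda_j=(t_{j-1}-t_{j+1})\Big(1-\frac{t_{j-1}+t_j+t_{j+1}}{10}\Big)=(t_{j-1}-t_{j+1})(1-\kappa_jt_{j+1})>0,$$
with $\kappa_1=17/30$ and $\kappa_j=0.7$ for $j\ge2$. For $k\ge3$ and $t=t_k$ we have $\lambda_{k-1}=3t(1-0.7t)$. The identity
$$(10+t)\,q(t/2)-(10+t/2)\,q(t)=450t-\tfrac{15}2t^2+\tfrac58t^3+\tfrac3{80}t^4$$
then shows that $H_k=H(t_k)$.

On $[0,\frac18]$, the four factors of $H$ contribute to $H'/H$ amounts in $[-0.02,0]$, $[0.7,0.8]$, $[-0.1,0]$, and $[0,0.5]$. Thus $0<H'/H<2$. So $H$ increases from $H(0)=0.15$, and $H(a)/a$ decreases.

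To four decimals,
$$(b_0,b_1,b_2,b_3)=(0.2266,\ 0.1743,\ 0.1280,\ 0.1125),\qquad H_2=0.3395,$$
$$\big(\rho(-10),\rho(0),\rho(\tfrac23)\big)=(0.8858,\ 0.0991,\ 0.0467),\qquad R_0(0)=0.0142,\qquad \ell_2(0)=0.0031 .$$
Hence $\rho/\gamma$ is a probability. The gap of "left" is affine and exceeds $0.01$ at both endpoints. The gaps of "half" and of the interval actions are at least $0.135-b_3>0.01$.

*Step 2 (the backups).* Call $\gamma P_aF_k-\Delta(\cdot,a)$ the *score* of action $a$. We show that every score is at most $R_{k+1}$, and that the scores $0$ and $\ell_{k+1}$ both occur. This gives $\mathcal UF_k=R_{k+1}$, and hence (i).

"Right" scores $0$, since $F_k(t_0)=0$.

"Left" scores $\ell_2+(F_k(-10)-b_1)\rho$, which equals $\ell_{k+1}$ for $k=0,1$. For $k\ge2$ we have $F_k(-10)=b_{k+1}\le b_3$. The score is then an affine function that is below $b_{k+1}$ at $-10$, because $\rho<1$ and $\Delta>0$. It is negative at $0$ and at $\frac23$ by Step 1. Since $R_{k+1}$ is non-negative and is affine on $[-10,0]$, the score is at most $R_{k+1}$.

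"Half" scores $\ell_3+\gamma(F_k(t_1)-H_2)$. This is at most $\ell_3\le R_1$ for $k=0$, and it equals $\ell_3$ for $k=2$. For all other $k$ we have $F_k(t_1)=0$, and the score is negative.

An action $a\in[0,\frac18]$ scores $L(a/2,s)+\gamma(F_k(2a)-H(a))$, where $L(t,s)=(t-s)/q(t)$. For $k\ge3$, the action $a=t_k$ scores $\ell_{k+1}$. For the upper bound there are three cases.

- Suppose $a\le t_k$. Then $L(a/2,\cdot)\le R_{k+1}$, so it suffices to show $F_k(2a)\le H(a)$. If $2a\le t_k$, then $F_k(2a)\le R_0(0)<0.15$. Otherwise $k\ge3$, and $F_k(2a)=H(t_k)(2a-t_k)/t_k\le aH(t_k)/t_k\le H(a)$.
- Suppose $t_k<a\le2t_k$, so that $k\ge4$. Then $F_k(2a)=H(t_k)\big(1-(a-t_k)/t_k\big)$. Since $H(a)\ge H(t_k)$ and $\gamma H(t_k)/t_k>1$, the score is at most $L(a/2,s)-(a-t_k)$. This is at most $\ell_{k+1}(s)$, because $\partial_tL\le1/95+11\cdot80/95^2<1$ for $0\le t\le\frac1{16}$.
- Suppose $a>2t_k$. Then $F_k(2a)=0$, and the score is negative.

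*Step 3 (condition (5)).* Write $q(t)=(10+t)^2(1-t\,\theta(t))$, where $\theta(t)=(100+t^2/10)/(10+t)^2$. On $[0,\frac14]$ we have $0.95\le\theta\le1$. Integration gives
$$\int_IR_j=\frac1{2(1-t_j\theta(t_j))},\qquad \frac1{\lambda_j}\int_Ih_j=\frac1{2(1-\kappa_jt_{j+1})}.$$
For $\omega=\nu$, condition (5) therefore reads $\theta(t_{j+2})/2\le\kappa_j<\theta(t_{j+1})$, which holds. Since $\nu(R_k)\le b_k/2$, we also have $\Gamma_k\le\frac32+40b_1<9$ for $k\ge1$.

*Step 4 (optimality).* Let $E=e+\tau\mathbf 1$ satisfy $E\ge\mathcal UE$, with $e\in\operatorname{aff}\{R_0,\dots,R_k\}$. Then $\tau=E(t_0)\ge0$, which settles $k=0$. Put $\delta=(1-\gamma)\tau$. The constraint of "right" gives $e\ge-\delta$. For $k\ge2$, the constraint at $s=-10$ of the action leading to $t_{k-1}$ is exactly (6) with $\beta=\gamma$. By Lemma 2,
$$\nu(E)\ge\nu(F_k)+\tau\big(1-9(1-\gamma)\big)\ge\nu(F_k)+\tau/10 .$$
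If $\tau=0$, the inequality is strict unless $e=F_k$. This proves (iii).

*Step 5 (conclusions).* We have $F_k\ge R_{k+1}\ge R_\infty:=(-s)^+/100$. Since $b_k\to0.1$ and the tents move toward $0$ from the right, $F_k\to R_\infty$ pointwise. Part a) follows from $\int_IR_\infty=0.5$ and $\int_IR_0<1.21$.

The Bellman error is $F_k-R_{k+1}$. It equals $b_k-b_{k+1}>0.04$ at $-10$ for $k\le1$, and $H_k\ge0.15$ at $t_{k-1}$ for $k\ge2$. This gives b).

For $s\le0$ the best score is $R_{k+1}(s)>0$, so "right" is not greedy. Every other action has gap at least $0.01$, and Lemma 1 gives c). $\square$

**Proof of Proposition 1.** Let $V\le\mathcal TV$. The density bound gives $0\le\mathcal T^2V-\mathcal TV\le\gamma C\,\nu(\mathcal TV-V)$. By contraction,
$$\|V^*-\mathcal TV\|_\infty\le\frac{\gamma C}{1-\gamma}\,\|\mathcal TV-V\|_{1,\nu}.\tag{8}$$
Put $\varepsilon_k=\nu(V^*-\tilde V_k)$. Using (1), then (8), then (1) again gives $\varepsilon_{k+1}\le\frac{\gamma C}{1-\gamma}(\varepsilon_k-\varepsilon_{k+1})$, which is the first claim. The second follows from $0\le\mathcal TV^*-\mathcal T\tilde V_k\le\gamma\max_aP_a(V^*-\tilde V_k)$. $\square$

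**Proof of Theorem 2.** If $\mu\le C\nu$, Proposition 1 applies. Suppose there is no such $C$, and put $B=3K+1$. We embed the ramps and tents in $\mathcal S$, and we attach to each tent a function that is large under $\mu$ and small under $\nu$.

*Step 1 (regions and constants).* By compactness there is a point $s^*$ such that $\mu$ is not bounded by a multiple of $\nu$ on any neighborhood of $s^*$. Choose disjoint nonempty open sets $O_\mu\ni s^*$, $O_\xi$, $O_\chi$, and $Z$. Let $\bar\mu$ be $\mu$ conditioned on $O_\mu$.

Call a continuous $f:\mathcal S\to[0,1]$ a *bump* if its *plateau* $\{f=1\}$ has nonempty interior and $\nu$-measure at least $\nu(f)/2$. Since $\mathcal S$ has no isolated points, every nonempty open set contains infinitely many disjoint nonempty open sets. It therefore contains open sets of arbitrarily small measure. Approximating the indicator of a closed ball from above shows that it supports bumps of arbitrarily small positive mass.

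Choose a bump $\xi$ in $O_\xi$ with $\eta:=\nu(\xi)\le1/20$, and a bump $\chi$ in $O_\chi$ with $\nu(\chi)\le\eta/2$. Choose disjoint nonempty open sets $O_0,O_1,\dots$ in the plateau of $\chi$.

Let $I=[0,1]$, $t_0=1$, and $t_j=\frac\gamma4(\frac\gamma{100})^{j-1}$ for $j\ge1$. For each $j\ge1$ choose a continuous $\sigma_j\ge0$, vanishing outside $O_\mu$, with
$$\tfrac\gamma2\,\bar\mu(\sigma_j)=B,\qquad \nu(\sigma_j)\le\eta t_{j+1}/16.\tag{9}$$
This is possible because otherwise $\bar\mu(f)\le C\nu(f)$ for all such functions $f$, and then $\bar\mu\le C\nu$ by regularity. Next choose a bump $\psi_j$ in $O_j$ so small that
$$\lambda_j:=\frac{8\,\nu(\psi_j)}{\eta\,t_{j+1}}\quad\text{satisfies}\quad\lambda_j(1+\|\sigma_j\|_\infty)\le\frac\gamma4\,2^{-j}.\tag{10}$$

Define $q_j$ by (3) with $q_0=1$ and $m_1=0$. Then $-\frac14\le m_j\le0$, and $q_j$ is non-decreasing with values in $[1,2]$. Hence $b_j=t_j/q_j$ satisfies
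$$b_0=1,\qquad b_1=\gamma/4,\qquad b_2\le b_1^2/25,\qquad b_{j+1}\le b_j/2 .$$
In particular, $1/H_k\le2\lambda_{k-1}$.

*Step 2 (interpolation).* We claim that every bounded sequence $(v_k)_{k\ge2}$ has coefficients $(x_j)_{j\ge1}$, depending linearly on $v$, such that
$$\sum_{j\ge1}x_jF_k(t_j)=v_k\quad(k\ge2),\qquad |x_j|\le4\lambda_j\|v\|_\infty.\tag{11}$$
If $v$ is non-negative and non-increasing, then also $0\le x_j\le2\lambda_jv_{j+1}$.

Indeed, $F_k(t_j)$ is $0$ for $j<k-1$, equals $H_k$ for $j=k-1$, and lies in $[0,1]$ for $j\ge k$. With $y_i=H_ix_{i-1}$, the system becomes
$$y=v-Ny,\qquad (Ny)_k=\sum_{i>k}F_k(t_{i-1})\,y_i/H_i .$$
The matrix $N$ is non-negative, with row sums at most $2\sum_j\lambda_j\le\frac12$. So there is a unique bounded solution, and $\|y\|_\infty\le2\|v\|_\infty$. If $v$ is non-negative and non-increasing, the contraction $y\mapsto v-Ny$ maps $\{0\le y\le v\}$ into itself. This proves the claim.

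Let $w_j\in[0,2\lambda_j]$ be the coefficients for $v\equiv1$.

*Step 3 (the embedding).* For a Lipschitz function $e$ on $I$, define
$$Je=e(0)(\xi+\chi)+\sum_{j\ge1}\big(e(t_j)-e(0)\big)\psi_j+\sum_{j\ge1}w_j\,e(t_j)\,\sigma_j .$$
Both series converge uniformly, so $Je$ is continuous. On $O_j$ with $j\ge1$, it equals $(1-\psi_j)e(0)+\psi_je(t_j)$. Thus $J$ is a positive linear map, and $J\mathbf 1\le1$ by (10). Note that $Je$ equals $0$ on $Z$, $e(0)$ on $O_0$, $e(t_j)$ on the plateau of $\psi_j$, and $e(0)\xi$ on $O_\xi$.

We have $\nu(Je)=\omega(e)$, where $\omega$ has an atom of mass at least $\eta$ at $0$ and an atom of mass $\nu(\psi_j)+w_j\nu(\sigma_j)$ at each $t_j$, $j\ge1$. Its total mass is at most $2\eta$. By (9) and (10),
$$\frac{\eta t_{j+1}}8\le\frac{\omega(h_j)}{\lambda_j}\le\frac{\eta t_{j+1}}4,\qquad \frac{\eta t_j}2\le\omega(R_j)\le2\eta b_j\le2\eta t_j .$$
Since $t_{j+2}\le t_{j+1}/100$, condition (5) holds. Also $\Gamma_k\le6\eta$.

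*Step 4 (the model).* Put
$$\rho=\frac{R_1-R_2}{1-b_1},\qquad g=b_1\rho(0)-b_2=\frac{b_1^2-b_2}{1-b_1}.$$
Then $0\le\rho\le\gamma/3$ and $0.06\gamma^2\le g\le1$. Since $R_2\le(b_2/b_1)R_1\le b_1R_1/25$, we have $\rho\ge R_1/2$, and so
$$R_2\le\tfrac12b_1\rho.\tag{12}$$

Let $x_j(s)$ be the coefficients in (11) for $v_k=(JR_{k+1})(s)$. Then $0\le x_j\le2\lambda_jJR_{j+2}$, and $\sum_jx_j\le\gamma/2$. The map $s\mapsto v$ is continuous in the supremum norm, because $\|JR_k\|_\infty\to0$. By (11), the map $s\mapsto(x_j(s))_j$ is therefore continuous in $\ell^1$.

Let $\nu_Z$, $\nu_0$, and $\nu_j$ ($j\ge1$) be $\nu$ conditioned on $Z$, on $O_0$, and on the plateau of $\psi_j$, respectively. Define two actions by
$$\begin{aligned}\gamma\,p(\cdot\mid s,0)&=(J\rho)(s)\,\nu_0+z_0(s)\,\nu_Z,&\Delta(\cdot,0)&=J(b_1\rho-R_2)-g\xi,\\ \gamma\,p(\cdot\mid s,1)&=\sum_{j\ge1}x_j(s)\,\nu_j+\tfrac\gamma2\,\xi(s)\,\bar\mu+z_1(s)\,\nu_Z,\qquad&\Delta(\cdot,1)&=(B-g)\,\xi,\end{aligned}$$
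where $z_0,z_1\ge0$ bring each total mass to $\gamma$. On $O_\xi$ the first gap is zero and the second is non-negative. Elsewhere the second is zero and the first is non-negative by (12).

The kernel is continuous in total variation. The $\nu_j$ have disjoint supports, and the density of $x_j\nu_j$ with respect to $\nu$ is at most $4\lambda_jt_{j+2}/\nu(\psi_j)\le1/\eta$. So the model belongs to $\mathfrak M(\mu)$.

We apply Lemma 1 with $D_k=JR_k+g\xi$ and $E_k=JF_k+g\xi$. Condition (ii) and the inequality $E_k\ge D_{k+1}$ are inherited from the ramps.

*Step 5 (the backups).* For $E=Je+g\xi$, the scores $Q_a=\gamma P_aE-\Delta(\cdot,a)$ are
$$Q_0=J\big(R_2+(e(0)-b_1)\rho\big)+g\xi,\qquad Q_1=\sum_jx_je(t_j)+g\xi+B\xi\Big(\sum_jw_je(t_j)-1\Big).$$
Take $e=F_k$. For $k\le1$ we get $Q_0=D_{k+1}$. We also get $Q_1\le D_3\le D_{k+1}$, because $F_k\le1$, $\sum_jx_j\le JR_3$, and $\sum_jw_j\le1$. For $k\ge2$, equation (11) gives $Q_1=D_{k+1}$. In this case $e(0)=b_{k+1}\le b_1/2$, so (12) gives $Q_0\le g\xi\le D_{k+1}$. This proves (i).

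*Step 6 (optimality).* Let $E=Je+g\xi+\tau\mathbf 1$ satisfy $E\ge\mathcal UE$, with $e\in\operatorname{aff}\{R_0,\dots,R_k\}$. Since $E\ge0$, we have $\tau\ge0$ and $e(t_j)\ge-\tau$ for all $j\ge1$. This settles $k=0$.

For $k\ge2$, fix $s\in O_0$ and write $x_j=x_j(s)$. After dropping non-negative terms, the constraint of action $1$ at $s$ gives
$$e(0)+\tau\ge\sum_{j\ge k-1}x_j\big(e(t_j)+\tau\big).$$
The function $e$ is affine on $[0,t_k]$ and $e(t_k)\ge-\tau$. Hence $e(t_j)+\tau\ge(1-t_j/t_k)\,e(0)$ for $j\ge k$. With $\alpha=\sum_{j\ge k}x_j(1-t_j/t_k)\le\frac12$, we obtain
$$(1-\alpha)\,e(0)\ge x_{k-1}\,e(t_{k-1})-\tau .$$
Equation (11) at $s$ reads $(1-\alpha)\,b_{k+1}=x_{k-1}H_k$. Subtracting gives (6) with $\beta=x_{k-1}/(1-\alpha)$ and $\delta=2\tau$.

For every $k\ge1$, Lemma 2 now yields
$$\nu(E)-\nu(E_k)=\omega(e)-\omega(F_k)+\tau\ge(1-12\eta)\,\tau .$$
Here $1-12\eta>0$, and for $\tau=0$ the inequality is strict unless $e=F_k$. This proves (iii).

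*Step 7 (conclusions).* We have $\nu(E_0)\le3\eta$ and $\nu(E_k)\ge g\eta\ge0.06\gamma^2\eta$, which gives the error bound. For $k\ge2$, wherever $\xi>0$ we have $Q_1=(b_{k+1}+g)\xi>Q_0$. A greedy policy therefore uses action $1$ there. By Lemma 1, its loss is at least $(B-g)\eta\ge3K\eta\ge K\nu(E_0)$. $\square$

**Proof of Corollary 1.** Take $\xi$ and $\chi$ Lipschitz, and let $r>0$ be small. Let $O_j$ be the ball of radius $rt_j$ whose center lies at distance $3rt_j$, along a fixed ray, from an interior point of the plateau of $\chi$. These balls are disjoint. Let $\psi_j$ be one fixed Lipschitz bump rescaled to $O_j$. Let $\sigma_j$ be the cone of height $2B/\gamma$ and radius $rt_j^{1/d}$ centered at $s^*$. Then $\nu(\sigma_j)=O(r^dt_j)$ and $\lambda_j=O(r^dt_j^{d-1})$, so (9) and (10) hold for small $r$. Fix such an $r$.

Since $|R_k(t_j)-R_k(0)|\le t_j$, the terms of the first series in $JR_k$ have a common Lipschitz constant and disjoint supports. The terms of the second series have Lipschitz constants $O(t_j^{d-1-1/d})$, which are summable for $d\ge2$. Thus all the $JR_k$ share one Lipschitz constant $M$. By (11), $x_j$ has Lipschitz constant at most $4\lambda_jM$, so the kernel is Lipschitz in total variation. The costs (2) are then Lipschitz as well. $\square$

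**Proof of Theorem 3.** Repeat Steps 1–6 of the proof of Theorem 2 with $\sigma_j=0$ and $B=g=0$, omitting $s^*$, $O_\mu$, and the term containing $\bar\mu$. Now $\Delta(\cdot,1)=0$ and $\Delta(\cdot,0)\ge0$, and the kernel is bounded by a multiple of $\nu$. The rest of the verification is unchanged.

The Bellman error is $J(F_k-R_{k+1})$. For $k\le1$ it equals $b_k-b_{k+1}\ge\gamma/5$ on $O_0$. For $k\ge2$ it equals $H_k\ge1/(2\lambda_{k-1})\ge2^k$ on the plateau of $\psi_{k-1}$. Finally, $\tilde V_k\le\mathcal T\tilde V_k\le V^*$ gives the comparison of the two norms. $\square$

**Proof of Proposition 2.** It suffices to show that $\nu(\tilde V_k)\ge\nu(\mathcal T^k\tilde V_0)$.

(i) Put $X_k=\operatorname{span}\Phi_k$. We may assume that no earlier iterate equals $V^*$. Clearly $\mathcal T(X_0)\subseteq X_1$. Suppose $\mathcal T(X_{k-1})\subseteq X_k$. By (1) and full support, $\nu(\tilde V_k)>\nu(\tilde V_{k-1})$, so $\tilde V_k\notin X_{k-1}$. Hence $X_k$ is the affine hull of $X_{k-1}$ and $\tilde V_k$. With one action $\mathcal T$ is affine, so $\mathcal T(X_k)\subseteq X_{k+1}$. By induction, $\mathcal T^k\tilde V_0$ lies in $X_k$, and it is feasible.

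(ii) Since $c\ge0$, we have $\tilde V_0\ge0$. If $\tilde V_k\ge0$, then (1) shows that $\tilde V_{k+1}=w\,\mathcal T\tilde V_k$ for some $w\ge1$. Hence $\tilde V_{k+1}\ge\mathcal T\tilde V_k\ge0$, and monotonicity gives $\tilde V_k\ge\mathcal T^k\tilde V_0$.

(iii) The modified program is feasible, since $\mathcal T\tilde V_k$ satisfies all of its constraints. Monotonicity again gives $\tilde V_k\ge\mathcal T^k\tilde V_0$. $\square$

**Proof of Corollary 2.** In the proof of Theorem 2, set $B=g=1$ and delete action $0$. The remaining gap is zero. Step 5 gives $\mathcal UD_0\le D_3\le D_0$, so the costs (2) are positive. It also gives $\mathcal UE_k=D_{k+1}$ for $k\ge2$. Step 6 uses only action $1$ and is unchanged.

Start from the basis $[\mathbf 1,V^*-D_1,V^*-D_2]$. The induction in the proof of Lemma 1, begun at $k=2$, produces the errors $E_2,E_3,\dots$, all of which satisfy $\nu(E_k)\ge\eta$. Convergence from $[\mathbf 1]$ is Proposition 2(i). $\square$
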